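# A short self-contained proof of the Tikhonov regularization theorem for equilibrium problems, with a corrected solvability hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Alleche, Rădulescu and Sebaoui on the Tikhonov regularization of pseudo-monotone equilibrium problems, after correcting one of its clauses. In the manuscript version of the theorem, the regularized problems are claimed to be solvable when the two bifunctions are separately quasi-convex. An example on an interval shows that this is false. We prove solvability when, in addition, the regularized bifunction is diagonally quasi-convex. We prove the assertions on cluster points and on the convergence of regularized solutions with no convexity assumption on the bifunctions. The proof uses only elementary compactness and one parity count, which is given in full.

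*Keywords:* Equilibrium problem, Tikhonov regularization, pseudo-monotonicity, quasi-convexity, parity argument.

*2010 MSC:* 47J20, 49J40, 90C33

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Banach space, and $\Phi,\theta:C\times C\to\mathbb R$ are *equilibrium bifunctions*, that is, they vanish on the diagonal. The *equilibrium problem* (see Blum and Oettli (1994)) reads

$$\text{find } x^*\in C \text{ such that } \Phi(x^*,y)\ge 0\quad\forall y\in C. \tag{EP}$$

We write $S$ for its solution set. The Tikhonov method replaces $\Phi$ by $\Phi_\epsilon=\Phi+\epsilon\theta$, with $\epsilon>0$, and considers the problem

$$\text{find } x\in C \text{ such that } \Phi_\epsilon(x,y)\ge 0\quad\forall y\in C, \tag{REP}$$

with solution set $S_\epsilon$. As $\epsilon\to0$, one expects the regularized solutions to approach a solution of the *equilibrium-like problem*

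$$\text{find } x^*\in S \text{ such that } \theta(x^*,y)\ge 0\quad\forall y\in S. \tag{E-LP}$$

For pseudo-monotone $\Phi$ and strongly monotone $\theta$, results of this kind are due to Dinh and Muu (2011) and Hung and Muu (2011). Alleche, Rădulescu and Sebaoui (2015, Theorem 3.1) allow $\theta$ to be strictly pseudo-monotone and require semicontinuity only on a compact set. Their proof applies an existence theorem twice, to (EP) and to (REP). That theorem rests on a description of semicontinuity by closures of level sets and on the intersection lemma of Fan (1961). Fan's lemma rests in turn on the Knaster–Kuratowski–Mazurkiewicz (KKM) theorem, which is usually derived from Sperner's lemma for fine triangulations.

We work from the manuscript version of their paper, and **the solvability clause of that version is false as stated**. It assumes that $\Phi$ and $\theta$ are each quasi-convex in the second variable, whereas its proof uses quasi-convexity of the sum $\Phi_\epsilon$. Example 3.2 below satisfies all the stated hypotheses, yet neither (REP) nor (E-LP) has a solution. The abstract of the journal version mentions convexity conditions. We believe that this version assumes quasi-convexity of the sums, but we could not consult its text, and we claim no priority for the repair. A related difficulty, for a proximal method with strongly quasi-convex bifunctions, is discussed by Després and Pischke (2026).

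In this paper, we prove solvability under a condition weaker than quasi-convexity of the sum. We prove the assertions on cluster points and convergence under a subset of the original hypotheses. No existence result for (EP) is needed, and the solvability of (REP) follows from one finite open cover and one count of lattice points. Level-set closures, Fan's lemma, the KKM theorem, fixed point theorems and the geometry of triangulations are not used.

The individual ideas are classical. The count is that of Sperner (1928), carried out with the cells and the replacement rule of Kuhn (1968). The sign and uniqueness arguments in Section 3 are those of Alleche et al. (2015). Our contribution is the short complete route and the counterexample.

## 2. Notations and preliminary results

A bifunction $\Psi:C\times C\to\mathbb R$ is

1. *pseudo-monotone* if $\Psi(x,y)\ge0$ implies $\Psi(y,x)\le0$;
2. *strictly pseudo-monotone* if $\Psi(x,y)\ge0$ and $x\ne y$ imply $\Psi(y,x)<0$;
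3. *upper semicontinuous in the first variable on* $K\subset C$ if, for each $y\in C$, the function $\Psi(\cdot,y):C\to\mathbb R$ is upper semicontinuous at every point of $K$;
4. *diagonally quasi-convex* if
$$x\notin\operatorname{conv}\{y\in C\mid \Psi(x,y)<0\}\quad\forall x\in C. \tag{D}$$

Condition (D) is the $0$-diagonal quasi-convexity of Zhou and Chen (1988). It holds for every equilibrium bifunction that is quasi-convex in its second variable, because the set in braces is then convex and does not contain $x$.

We begin with a lattice form of Sperner's lemma. For integers $m\ge0$ and $N\ge1$, put

$$G=\{(a_0,\dots,a_m)\in\mathbb Z^{m+1}\mid a_i\ge0,\ a_0+\dots+a_m=N\}.$$

**Lemma 2.1.** *Give each $a\in G$ a label $\ell(a)\in\{0,\dots,m\}$ such that $a_{\ell(a)}>0$. Then there are points of $G$ with labels $0,\dots,m$, any two of which differ by at most $1$ in each coordinate.*

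*Proof.* Let $e_0,\dots,e_m$ be the unit vectors. For $0\le k\le m$, a *$k$-cycle* is a cyclically ordered list of $k+1$ points of $G$ whose coordinates of index greater than $k$ vanish, and whose steps from one point to the next are, in some order,

$$e_1-e_0,\quad e_2-e_1,\quad\dots,\quad e_k-e_{k-1},\quad e_0-e_k.$$

For $k\ge1$, each of the coordinates $0,\dots,k$ thus rises by $1$ at one step, falls by $1$ at another, and is otherwise constant. The labels of a $k$-cycle lie in $\{0,\dots,k\}$. Call the cycle *full* if all of them occur, and let $f_k$ be the number of full $k$-cycles. The only $0$-cycle is the point $Ne_0$, so $f_0=1$. It suffices to show that $f_k\equiv f_{k-1}\pmod 2$ for $1\le k\le m$, since a full $m$-cycle then exists.

Call a *flag* a $k$-cycle with a marked point $v$ such that the other $k$ points have labels $0,\dots,k-1$. A full cycle gives one flag, and any other cycle gives none or two. So the number of flags has the parity of $f_k$.

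Given a flag, let $u$ and $w$ be the predecessor and the successor of $v$. Exchange the two steps at $v$, that is, replace $v$ by

$$v'=u+(w-v).$$

If $v'\in G$, we get a different flag, and repeating the operation restores the first one. The flags with $v'\in G$ therefore come in pairs.

We count the remaining flags. Let $j$ be the coordinate that falls from $v$ to $w$. Then $v'\notin G$ exactly when $u_j=0$. In that case coordinate $j$ rises from $u$ to $v$, so it vanishes at every point of the cycle except $v$. None of those points has label $j$, which forces $j=k$. The steps at $v$ are thus $e_k-e_{k-1}$ and $e_0-e_k$, and deleting $v$ leaves a full $(k-1)$-cycle.

Conversely, each full $(k-1)$-cycle comes from exactly one such flag, obtained by inserting $v=u+e_k-e_{k-1}$ in its unique step $u\to w$ equal to $e_0-e_{k-1}$. Here $v\in G$, because $u_{k-1}=w_{k-1}+1$ if $k\ge2$, and $u=Ne_0$ if $k=1$. Hence exactly $f_{k-1}$ flags are unpaired. $\square$

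The next result is a known form of the inequality of Fan (1972); compare Zhou and Chen (1988) and Alleche et al. (2015, Theorem 2.3). We deduce it directly from the count.

**Proposition 2.2.** *Let $\Psi:C\times C\to\mathbb R$, let $K\subset C$ be compact and let $y_0\in C$. Suppose that*

1. *$\Psi$ satisfies* (D)*;*
2. *$\Psi(x,y_0)<0$ for every $x\in C\setminus K$;*
3. *$\Psi$ is upper semicontinuous in the first variable on $K$.*

*Then some $x\in C$ satisfies $\Psi(x,y)\ge0$ for all $y\in C$.*

*Proof.* Suppose not. For each $x\in K$ there is then a $y$ with $\Psi(x,y)<0$, and this inequality persists on a neighborhood of $x$ in $C$. Cover $K$ by finitely many such open neighborhoods $U_1,\dots,U_m$, with corresponding points $y_1,\dots,y_m$, and put $U_0=C\setminus K$. We obtain an open cover of $C$ such that

$$\Psi(\cdot,y_i)<0\ \text{ on } U_i\qquad(i=0,\dots,m).$$

The polytope $P=\operatorname{conv}\{y_0,\dots,y_m\}$ is compact. So there is a Lebesgue number $\delta>0$: every subset of $P$ of diameter less than $\delta$ lies in some $U_i$. Choose $N$ with $\frac1N\sum_i\|y_i\|<\delta$.

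For $a\in G$, put $p(a)=\frac1N\sum_i a_iy_i$. By (D), there is an index $\ell(a)$ with $a_{\ell(a)}>0$ and $\Psi(p(a),y_{\ell(a)})\ge0$. In particular, $p(a)\notin U_{\ell(a)}$. The points given by Lemma 2.1 are therefore sent by $p$ to a subset of $P$ of diameter less than $\delta$ that lies in no $U_i$. This is a contradiction. $\square$

*Remark 1.* A reader willing to use Brouwer's theorem can skip Lemma 2.1 and conclude as in Browder (1968). With $d_i(x)=\operatorname{dist}(x,C\setminus U_i)$, the map $x\mapsto\sum_i d_i(x)y_i/\sum_i d_i(x)$ is a continuous self-map of $P$, and a fixed point of it violates (D).

## 3. The Tikhonov regularization method for equilibrium problems

### 3.1. Main result

**Theorem 3.1.** *Let $\epsilon_n>0$ with $\epsilon_n\to0$, and let $K\subset C$ be compact. Suppose that*

1. *$\Phi$ is pseudo-monotone;*
2. *$\Phi$ and $\theta$ are upper semicontinuous in the first variable on $K$.*

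*Then:*

(a) *every cluster point of a sequence $(x_n)_n$ with $x_n\in S_{\epsilon_n}\cap K$ solves* (E-LP).

*Suppose moreover that*

3. *$\theta$ is strictly pseudo-monotone;*
4. *there is $y_0\in C$ such that $\Phi(x,y_0)<0$ and $\theta(x,y_0)<0$ for every $x\in C\setminus K$.*

*Then:*

(b) *every sequence $(x_n)_n$ with $x_n\in S_{\epsilon_n}$ converges, and its limit is the unique solution of* (E-LP)*;*

(c) *$S_\epsilon\neq\emptyset$ whenever $\epsilon>0$ and $\Phi_\epsilon$ satisfies* (D)*, in particular whenever $\Phi_\epsilon$ is quasi-convex in its second variable.*

*Proof.* (a) After passing to a subsequence, we have $x_n\to x^*\in K$. Fix $y\in C$. By condition 2, $\theta(x_n,y)$ is bounded above by some number $M$, and

$$\Phi(x^*,y)\ge\limsup_n\Phi(x_n,y)\ge\lim_n(-\epsilon_nM)=0.$$

So $x^*\in S$. Now let $z\in S$. Then $\Phi(z,x_n)\ge0$, hence $\Phi(x_n,z)\le0$ by condition 1. Since $\Phi_{\epsilon_n}(x_n,z)\ge0$, we get $\theta(x_n,z)\ge0$. Condition 2 gives $\theta(x^*,z)\ge0$.

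(b) By condition 4, for every $\epsilon>0$,

$$\Phi_\epsilon(x,y_0)<0\quad\forall x\in C\setminus K. \tag{1}$$

So $(x_n)_n$ lies in the compact set $K$, and its cluster points solve (E-LP) by (a). Any two solutions $u,v$ of (E-LP) satisfy $\theta(u,v)\ge0$ and $\theta(v,u)\ge0$, so they coincide by condition 3. The sequence thus has exactly one cluster point in $K$, and converges to it.

(c) By (1) and condition 2, Proposition 2.2 applies to $\Psi=\Phi_\epsilon$. $\square$

*Remark 2.* For its first assertion, which is (a), the manuscript version of Alleche et al. (2015, Theorem 3.1) assumes that

- $\Phi$ and $\theta$ are pseudo-monotone, quasi-convex in the second variable, and upper semicontinuous in the first variable on $K$;
- $\Phi(\cdot,y_0)<0$ on $C\setminus K$.

For its second assertion, which is (b) together with $S_{\epsilon_n}\ne\emptyset$ for all $n$, it also assumes that

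- $\theta$ is strictly pseudo-monotone;
- $\theta(\cdot,y_0)<0$ on $C\setminus A$ for some $A\subset K$.

The first group implies conditions 1 and 2, and the two groups together imply conditions 1–4. Thus (a) and (b) hold under the original hypotheses. The only added hypothesis is (D) in (c). If every $\Phi_{\epsilon_n}$ satisfies (D), all the original conclusions follow, including the solvability of (E-LP).

*Remark 3.* Condition (D) holds for every $\Phi_\epsilon$ when $\Phi$ and $\theta$ are convex in the second variable. This is the case in the application to quasi-hemivariational inequalities in Alleche et al. (2015, Section 4).

It also holds in their Example 3.2, where $C=\mathbb R$. There $\Phi_\epsilon(x,\cdot)$ is convex for $x\ne2$, and $\{y\mid\Phi_\epsilon(2,y)<0\}\subset\,]-\infty,2[$. So Theorem 3.1 covers both settings in which that paper uses its main result.

### 3.2. Example of bifunctions with no regularized solution

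We show that (D) cannot be replaced by quasi-convexity of $\Phi$ and $\theta$ separately, even when $\theta$ is the classical Tikhonov term.

**Example 3.2.** Take $C=K=[-1,1]$, $y_0=0$, $A=\{0\}$ and

$$\Phi(x,y)=(1-x^2)\min\{0,\,y-x\},\qquad \theta(x,y)=x(y-x).$$

All the hypotheses listed in Remark 2 hold:

1. Both bifunctions are continuous and vanish on the diagonal.
2. $\Phi(x,\cdot)$ is nondecreasing and $\theta(x,\cdot)$ is affine, so both are quasi-convex.
3. $\Phi\le0$, so $\Phi$ is pseudo-monotone.
4. $\theta(x,y)+\theta(y,x)=-(x-y)^2$, so $\theta$ is pseudo-monotone and strictly pseudo-monotone.
5. $C\setminus K$ is empty, and $\theta(x,0)=-x^2<0$ for $x\notin A$.

However, for every $\epsilon>0$,

$$\Phi_\epsilon(x,0)\le-\epsilon x^2<0\quad\text{if }x\ne0,\qquad\text{and}\qquad\Phi_\epsilon(0,-1)=-1.$$

Hence $S_\epsilon=\emptyset$ for every $\epsilon>0$.

Furthermore, $\Phi(\pm1,\cdot)=0$, while $\Phi(x,-1)<0$ for $|x|<1$. So $S=\{-1,1\}$. Since $\theta(1,-1)=\theta(-1,1)=-2$, problem (E-LP) has no solution either.

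**Conclusions.** Under the monotonicity, semicontinuity and coercivity conditions of Theorem 3.1, the convergence of regularized solutions needs neither convexity of the bifunctions nor an existence theorem. The existence of these solutions can fail when the two bifunctions are only separately quasi-convex. When the regularized bifunction is diagonally quasi-convex, it follows from a finite cover and a parity count.
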